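# The Restricted Isometry Threshold of Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Riemannian Pursuit (RP) for matrix completion rests on a restricted isometry property (RIP) of entry sampling, which must hold for all incoherent matrices at once. The bound it uses asks for $O(\gamma^{-2}\mu^2r^2n\log n)$ entries to reach distortion $\gamma$ on $\mu$-incoherent $n\times n$ matrices of rank $r$. We show that the true threshold is $\Theta(\gamma^{-2}\mu rn\log(\mu r))$. We then determine what remains of the RIP without incoherence. At sampling rate $p$, it holds for every matrix of rank $k$ up to the deletion of $O(k\log(np)/(\gamma p))$ rows and columns, and this order is also sharp. As a result, the stopping residual and the descent of RP can be analyzed with no assumption on its iterates.

## 1. Introduction

Matrix completion (MC) is the problem of inferring a low-rank matrix from a small part of its entries. It is the standard model for collaborative filtering, and many of its algorithms come from the wider theory of matrix recovery (Recht et al., 2010; Candès & Recht, 2009). We use the following model.

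**Definition 1.** *Let $m\le n$, and let $\Xi\subset[m]\times[n]$ contain each entry independently with probability $p>0$. Let $\mathcal P_\Xi$ set the entries outside $\Xi$ to zero. We observe $\mathcal P_\Xi\widehat{\mathbf X}+\mathbf N$, where $\widehat{\mathbf X}$ has rank $\widehat r$ and the noise $\mathbf N$ is supported on $\Xi$. MC seeks a matrix of low rank with a small value of*
$$f(\mathbf X)=\tfrac12\|\mathcal P_\Xi(\widehat{\mathbf X}-\mathbf X)+\mathbf N\|_F^2 .$$

Tan et al. (2014) proposed Riemannian Pursuit for this task. RP raises the rank by $\rho$ in each iteration and then reoptimizes on the fixed-rank manifold. Its linear convergence over $\iota$ iterations is proved under an RIP of order $\widehat r+2\iota\rho$. Entry sampling has no RIP in the usual sense. The authors therefore appeal to an RIP for incoherent matrices due to Meka et al. (2009), and they assume that all iterates are incoherent.

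This leaves two questions. *First*, how many entries does this RIP really need? The iterates depend on $\Xi$, so the property has to be uniform over matrices. The bound in use is quadratic in the rank, which is costly for a method whose rank keeps growing. *Second*, what can be said when the iterates are not incoherent? Nothing in RP enforces incoherence. Moreover, the matrix of interest is the error $\mathbf X^t-\widehat{\mathbf X}$, which may be coherent even when both of its terms are incoherent.

This paper answers both questions.

1) We find the sampling threshold of the incoherent RIP for square matrices, up to an absolute constant, in all of $\mu$, $r$, $\gamma$ and $n$. It is linear in $\mu r$ up to a necessary factor $\log(\mu r)$. It involves neither $\log n$ nor the condition number.

2) We prove a two-sided RIP for all low-rank matrices, in which a few rows and columns are discarded. We also show that the number discarded is of the optimal order.

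3) We deduce an error bound and a descent inequality for unmodified RP. Neither requires incoherence of the iterates or of the target.

## 2. Notations and Preliminaries

We write $d=np$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A *line* is a row or a column, and $\nu(\mathbf X)$ is the largest squared Euclidean norm of a line of $\mathbf X$. For a compact SVD $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}$, let $\lambda(\mathbf X)$ be the largest squared norm of a row of $\mathbf U$ or $\mathbf V$. Let $\|\mathbf X\|_{(s)}$ be the smallest Frobenius norm obtainable by setting at most $s$ lines of $\mathbf X$ to zero.

### 2.1. Matrix RIP Condition

The inequality under study is
$$(1-\gamma)\,p\|\mathbf X\|_F^2\le\|\mathcal P_\Xi\mathbf X\|_F^2\le(1+\gamma)\,p\|\mathbf X\|_F^2. \tag{1}$$
As in Tan et al. (2014), a matrix is *$\mu$-incoherent* if its singular vectors satisfy
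$$\|\mathbf u_i\|_\infty\le\sqrt{\mu/m},\qquad\|\mathbf v_i\|_\infty\le\sqrt{\mu/n}. \tag{2}$$
The result of Meka et al. (2009), which is Proposition 1 of Tan et al. (2014), gives (1) for all such matrices of rank at most $r$ when $p\ge C\mu^2r^2\log n/(\gamma^2m)$.

For rank at most $r$, condition (2) implies $\lambda(\mathbf X)\le\mu r/m$. So does the weaker standard incoherence condition of Candès & Recht (2009). Our upper bound uses only this consequence, while our lower bound holds even under (2).

### 2.2. Width and Rectangles

**Definition 2.** *A matrix $\mathbf X$ has* width at most $w$ *if $\mathbf X=\mathbf A\mathbf B^{\mathsf T}=\mathbf B'\mathbf A'^{\mathsf T}$, where $\|\mathbf A\|_F^2,\|\mathbf A'\|_F^2\le w$ and all rows of $\mathbf B$ and $\mathbf B'$ have norm at most $1$.*

In that case $\|\mathbf X\|_F^2\le nw$. Now consider the factorizations $(\mathbf U\boldsymbol\Sigma)\mathbf V^{\mathsf T}$ and $\mathbf U(\mathbf V\boldsymbol\Sigma)^{\mathsf T}$. The rows of $\mathbf U\boldsymbol\Sigma$ and $\mathbf V\boldsymbol\Sigma$ have the same norms as the rows and columns of $\mathbf X$. Normalizing the rows of one factor or the other shows that both
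$$w=\lambda(\mathbf X)\,\|\mathbf X\|_F^2\qquad\text{and}\qquad w=\operatorname{rank}(\mathbf X)\,\nu(\mathbf X) \tag{3}$$
are bounds on the width.

A *rectangle* is a nonempty set $R=I\times J\subset[m]\times[n]$, and its *size* is $a=|I|+|J|$. Its max-norm unit ball is
$$\mathcal K_R=\{\mathbf Y\in\mathbb R^{I\times J}:\ Y_{ij}=\langle\mathbf x_i,\mathbf x'_j\rangle\text{ for some vectors of norm at most }1\}.$$

### 2.3. Standard Inequalities

We use the following published facts. In (F2), $\boldsymbol\varepsilon$ is a vector of independent uniform signs.

**(F1)** For real coefficients $M_{ij}$, the supremum of $|\sum M_{ij}Y_{ij}|$ over $\mathcal K_R$ is at most twice the maximum of $\sum M_{ij}s_is'_j$ over signs $s_i,s'_j$. This is Grothendieck's inequality (Pisier, 2012).

**(F2)** Let $\mathcal G$ be a set of vectors of norm at most $\sigma$. If $\mathcal G$ is finite, then $\mathbb E\max_{\mathcal G}\langle\boldsymbol\varepsilon,\mathbf g\rangle\le\sigma\sqrt{2\log|\mathcal G|}$. In general, $Z=\sup_{\mathcal G}|\langle\boldsymbol\varepsilon,\mathbf g\rangle|$ satisfies $\mathbb P(Z\ge\mathbb EZ+u)\le e^{-u^2/(8\sigma^2)}$ (Boucheron et al., 2013). Hence $\mathbb E\exp((Z-\mathbb EZ)_+^2/(16\sigma^2))\le2$.

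**(F3)** Let $S$ be binomial with mean $\bar S$. Chernoff's bounds give $\mathbb P(S\ge q)\le(e\bar S/q)^q$ for $q\ge\bar S$, and $\mathbb P(S\le\bar S/2)\le e^{-\bar S/8}$. Conversely, suppose the success probability is at most $1/2$, $0<\epsilon\le1/2$ and $\epsilon^2\bar S\ge3$. Then $\mathbb P(S\le(1-\epsilon)\bar S)\ge e^{-9\epsilon^2\bar S}$ (Klein & Young, 2015).

## 3. Restricted Isometry of Entry Sampling

**Main Theoretical Results:** We state three theorems before turning to the details. The first locates the threshold of the incoherent RIP.

**Theorem 1.** *Let $\mu\ge1$, let $r$ be a positive integer, and let $\gamma\in(0,1)$.*

*(a) Suppose that*
$$p\ge C\,\frac{\mu r\log(e\mu rn/m)}{\gamma^2m}.$$
*With probability at least $1-n^{-4}$, (1) holds for every $\mathbf X$ with $\lambda(\mathbf X)\le\mu r/m$.*

*(b) Suppose that $\mu\ge8$, $C\le\mu r\le m$, and*
$$p\le\min\Big\{\frac12,\ c\,\frac{\mu r\log(\mu r)}{\gamma^2m}\Big\}.$$
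*With probability at least $1-ne^{-c\sqrt n}$, some matrix of rank $r$ satisfying (2) violates the lower bound in (1).*

The two bounds match for square matrices, and more generally when $n/m$ is at most a fixed power of $\mu r$. The second theorem drops incoherence altogether.

**Theorem 2.** *(a) Let $d\ge2$. With probability at least $1-n^{-4}$, the following holds for all $k\ge1$, all $\gamma\in(0,1/2]$ and all integers $s\ge Ck\log d/(\gamma p)$. Every matrix of rank at most $k$ satisfies*
$$(1-\gamma)\,p\|\mathbf X\|_{(s)}^2\le\|\mathcal P_\Xi\mathbf X\|_F^2,\qquad\|\mathcal P_\Xi\mathbf X\|_{(s)}^2\le(1+\gamma)\,p\|\mathbf X\|_F^2. \tag{4}$$

*(b) Let $p\le1/2$, $d\ge C$, $d^{-1/4}\le\gamma<1/2$ and $k\log d\le\gamma^2pm$. With probability at least $1-ne^{-c\sqrt n}$, some matrix of rank $k$ violates the first inequality in (4) for every $s\le ck\log d/(\gamma p)$.*

Accuracy thus costs $\gamma^{-1}$ in Theorem 2, against $\gamma^{-2}$ in Theorem 1. Both upper bounds come from one deviation inequality, in which the rank does not appear.

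**Theorem 3.** *Let $d\ge2$. With probability at least $1-n^{-4}$, for all $w>0$, every nonzero $\mathbf X$ of width at most $w$ satisfies*
$$\big|\|\mathcal P_\Xi\mathbf X\|_F^2-pF\big|\le C\sqrt{pFw\log\frac{enw}{F}}+Cw\log d,\qquad F=\|\mathbf X\|_F^2. \tag{5}$$

Sections 3.1 and 3.2 prove a version of (5) for max-norm balls on all rectangles. Section 3.3 cuts a matrix of small width into rectangles of small max-norm, and Section 3.4 removes incoherence by rescaling lines. The lower bounds are proved in Section 5.

### 3.1. Random Signs on One Rectangle

The next lemma is the main step. Its proof approximates a matrix at finer and finer scales, and a single potential pays for the corrections at all scales. This device is due to Burstein et al. (2026), and the potential is that of Christiano (2014).

**Lemma 1.** *Let $T$ be a nonempty set of entries in a rectangle $R$ of size $a$, and let $L\ge1$ be an integer. For independent uniform signs $(\varepsilon_\omega)_{\omega\in T}$, put*
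$$\Gamma=\sup_{\mathbf Y\in\mathcal K_R}\frac{\big(\sum_{\omega\in T}\varepsilon_\omega Y_\omega^2\big)^2}{\sum_{\omega\in T}(Y_\omega^2+4^{-L})}.$$
*Then $\mathbb E\exp(\Gamma/C)\le3e^{aL}$.*

*Proof.* Put $N=|T|$, and identify $\mathbf Y$ with its restriction $\mathbf y\in[-1,1]^T$. Products and squares of vectors are taken entrywise.

*Step 1: the potential.* Let $\mathcal W$ be the set of positive semidefinite matrices, indexed by the $a$ lines of $R$, whose diagonal entries are at most $1$. For $\omega=(i,j)$, let $W_\omega$ be the entry indexed by row $i$ and column $j$ of $R$. Taking a Gram matrix, we fix for each $\mathbf y$ some $\mathbf W^{\mathbf y}\in\mathcal W$ with $W^{\mathbf y}_\omega=y_\omega$ on $T$.

Let $\Phi(\mathbf W)=-\log\det(\mathbf I+\mathbf W)$. By Hadamard's inequality, $-a\log2\le\Phi\le0$ on $\mathcal W$. With $\mathbf S=\mathbf I+\mathbf W$, the second derivative of $\Phi$ in a direction $\mathbf H$ is $\|\mathbf S^{-1/2}\mathbf H\mathbf S^{-1/2}\|_F^2$. This is at least $H_\omega^2/4$, because the columns of $\mathbf S^{1/2}$ have squared norm at most $2$. So if $\mathcal C\subset\mathcal W$ is compact and convex, and $\mathbf W^{\mathcal C}$ is the minimizer of $\Phi$ on $\mathcal C$, then
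$$\Phi(\mathbf W)\ge\Phi(\mathbf W^{\mathcal C})+\tfrac18(W_\omega-W^{\mathcal C}_\omega)^2\qquad(\mathbf W\in\mathcal C). \tag{6}$$

*Step 2: a randomized approximation of $\mathbf y$.* Put $\ell_j=\max(j,L)$ and $\eta_j=16^{-\ell_j}$. Start from $\mathcal C=\mathcal W$ and run stages $j=1,2,\dots$. In stage $j$, call $\omega\in T$ *wrong* if $|y_\omega-W_\omega^{\mathcal C}|>2^{-j}$. While more than $\eta_jN$ entries are wrong, make the following *correction*:

- Pick a wrong entry $\omega$ uniformly at random.
- Record $\omega$ and the sign $\varsigma$ of $y_\omega-W_\omega^{\mathcal C}$.
- Replace $\mathcal C$ by $\{\mathbf W\in\mathcal C:\varsigma(W_\omega-W_\omega^{\mathcal C})\ge2^{-j}\}$.

The set $\mathcal C$ always contains $\mathbf W^{\mathbf y}$. By (6), each correction raises $\min_{\mathcal C}\Phi$ by at least $4^{-j}/8$. Hence every stage ends, and the numbers $n_j$ of corrections in the stages satisfy
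$$\sum_j4^{-j}n_j\le6a. \tag{7}$$

At the end of stage $j$, set $z^j_\omega=W^{\mathcal C}_\omega$ if $|W^{\mathcal C}_\omega|>2^{1-j}$, and $z^j_\omega=0$ otherwise. Set $\mathbf z^0=\mathbf 0$. All $\mathbf z^j$ lie in $[-1,1]^T$. For each $j\ge0$, outside at most $\eta_jN$ entries,
$$|y_\omega-z_\omega^j|\le3\cdot2^{-j},\qquad z^j_\omega\ne0\ \Rightarrow\ |y_\omega|>2^{-j}. \tag{8}$$

The records of the first $j$ stages, listed stage by stage, form the *history* $h_j$. It determines $\mathbf z^0,\dots,\mathbf z^j$ without reference to $\mathbf y$. Write $Q_{\mathbf y}$ and $\mathbb E_{\mathbf y}$ for probability and expectation over the random picks. They do not involve $\boldsymbol\varepsilon$.

*Step 3: the increments.* Let $h$ be a history of $j$ stages, and let $\mathcal K_h$ be the set of $\mathbf y$ with $Q_{\mathbf y}(h)>0$. We consider only histories for which this set is nonempty. Define
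$$\boldsymbol\Delta_h=\mathbf z^j-\mathbf z^{j-1},\qquad D_h^2=\|\boldsymbol\Delta_h\|_2^2+4^j\eta_jN,$$
$$\mathbf g_h(\mathbf y)=(\mathbf y-\mathbf z^{j-1})^2-(\mathbf y-\mathbf z^j)^2=\boldsymbol\Delta_h\,(2\mathbf y-\mathbf z^j-\mathbf z^{j-1}).$$

Let $\mathbf y\in\mathcal K_h$. Outside at most $17\eta_jN$ entries, (8) holds for both $j-1$ and $j$. There, both factors of $\mathbf g_h(\mathbf y)$ are at most $9\cdot2^{-j}$ in modulus, and $\boldsymbol\Delta_h$ vanishes unless $|y_\omega|>2^{-j}$. On the other entries, the two factors are at most $2$ and $4$ in modulus. Since $4^j\eta_j=4^{-L-|j-L|}$, we obtain
$$\|\mathbf g_h(\mathbf y)\|_2\le C2^{-j}D_h,\qquad D_h\le Cv_j, \tag{9}$$
where
$$v_j^2=4^{-j}\,\#\{\omega:|y_\omega|>2^{-j}\}+4^{-L-|j-L|}N.$$

The numbers $v_j$ depend only on $\mathbf y$. Put $V^2=\|\mathbf y\|_2^2+4^{-L}N$. Summing geometric series gives $\sum_jv_j^2\le2V^2$. Also $v_j^2\le2\cdot4^{L-j}V^2$ for $j>L$. Therefore
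$$\sum_jv_j\le C\sqrt L\,V,\qquad\sum_j\ell_jv_j^2\le CLV^2. \tag{10}$$

Now let $Z_h=\sup_{\mathbf y\in\mathcal K_h}|\langle\boldsymbol\varepsilon,\mathbf g_h(\mathbf y)\rangle|$, and fix any $\mathbf y'\in\mathcal K_h$. We have $\mathbf g_h(\mathbf y)-\mathbf g_h(\mathbf y')=2\boldsymbol\Delta_h(\mathbf y-\mathbf y')$. Use (F1), and then (F2) for the $2^a$ choices of signs, to get
$$\mathbb EZ_h\le\|\mathbf g_h(\mathbf y')\|_2+4\,\mathbb E\sup_{\mathbf Y\in\mathcal K_R}|\langle\boldsymbol\varepsilon,\boldsymbol\Delta_h\mathbf y\rangle|\le C\sqrt a\,D_h.$$
By (9) and the concentration bound in (F2), there are functions $\chi_h\ge0$ of $\boldsymbol\varepsilon$ such that
$$Z_h\le CD_h\big(\sqrt a+2^{-j}\sqrt{\chi_h}\big),\qquad\mathbb Ee^{\chi_h}\le2. \tag{11}$$

*Step 4: a change of measure.* Give a history of $j$ stages the weight
$$\pi(h)=\prod_{i\le j}2^{-n_i-1}(2N)^{-n_i}.$$
For each $j$, these weights sum to at most $1$. Each pick in stage $i$ is uniform on more than $\eta_iN$ entries, so $Q_{\mathbf y}(h)\le\prod_{i\le j}(\eta_iN)^{-n_i}$. Hence
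$$\log\frac{Q_{\mathbf y}(h)}{\pi(h)}\le\sum_{i\le j}\Big(\log2+n_i\log\frac4{\eta_i}\Big)\le\ell_j\Big(1+5\sum_{i\le j}n_i\Big).$$

Let $M=\sum_j2^{-j}\sum_h\pi(h)e^{\chi_h}$, where the inner sum runs over histories of $j$ stages. Let $x=\log\max(1,M)$. Then $x$ depends only on $\boldsymbol\varepsilon$, and $\mathbb Ee^x\le3$. For every $\mathbf y$, Jensen's inequality gives
$$\mathbb E_{\mathbf y}\Big[\chi_{h_j}-\log\frac{Q_{\mathbf y}(h_j)}{\pi(h_j)}\Big]\le\log\sum_h\pi(h)e^{\chi_h}\le j+x.$$
Multiply by $4^{-j}/\ell_j$, sum over $j$, and use (7). This yields
$$\sum_j\frac{4^{-j}}{\ell_j}\,\mathbb E_{\mathbf y}\chi_{h_j}\le C\Big(a+\frac xL\Big). \tag{12}$$

*Step 5: summation.* By (8), $\|\mathbf y-\mathbf z^j\|_2^2\le(9\cdot4^{-j}+4\eta_j)N$, which tends to zero. So $\mathbf y^2=\sum_j\mathbf g_{h_j}(\mathbf y)$ in every run. Average over the runs, and apply (9), (11) and the Cauchy–Schwarz inequality:
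$$|\langle\boldsymbol\varepsilon,\mathbf y^2\rangle|\le C\sqrt a\sum_jv_j+C\Big(\sum_j\ell_jv_j^2\Big)^{1/2}\Big(\sum_j\frac{4^{-j}}{\ell_j}\mathbb E_{\mathbf y}\chi_{h_j}\Big)^{1/2}.$$
By (10) and (12), the right side is at most $CV\sqrt{aL+x}$. Thus $\Gamma\le C(aL+x)$, which proves the lemma. ∎

### 3.2. Sampling on All Rectangles

**Lemma 2.** *Let $d\ge2$. With probability at least $1-n^{-4}$, for every rectangle $R$, of any size $a$, and every nonzero $\mathbf Y\in\mathcal K_R$,*
$$\big|\|\mathcal P_\Xi\mathbf Y\|_F^2-pF\big|\le C\sqrt{pFa\log\frac{ena}F}+Ca\log d,\qquad F=\|\mathbf Y\|_F^2. \tag{13}$$

*Proof.* Put $B_a=a\log(2en/a)$. There are at most $e^{B_a}$ rectangles of size $a$, and $B_a\ge\log(2en)$ for $1\le a\le2n$. So if each rectangle has a bad event of probability at most $2e^{-6B_a}$, the union of these events has probability at most $4n(2en)^{-5}\le n^{-4}$. We exclude two events for each rectangle, each of probability at most $e^{-6B_a}$.

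The first concerns the number of observed entries. Let $q=epa^2+6a\log(2ed)$. Since $|R|\le a^2/4$, (F3) gives $\mathbb P(|\Xi\cap R|\ge q)\le(pa^2/q)^q$. Moreover,
$$q\log\frac q{pa^2}\ge6a\log(2ed)\max\Big\{1,\log\frac e{pa}\Big\}\ge6a\log\frac{2ed}{pa}=6B_a.$$
We may therefore assume that
$$|\Xi\cap R|\le C(pa^2+a\log d). \tag{14}$$

For the second event, let $\boldsymbol\delta$ be the indicator of $\Xi$ on $R$, and let $\boldsymbol\delta'$ be an independent copy. With the convention $0/0=0$, put
$$\Gamma_L(\boldsymbol\delta,\boldsymbol\delta')=\sup_{\mathbf Y\in\mathcal K_R}\frac{\big(\sum_R(\delta_\omega-\delta'_\omega)Y_\omega^2\big)^2}{\sum_R(\delta_\omega+\delta'_\omega)(Y_\omega^2+4^{-L})}.$$
Given $T=\{\omega:\delta_\omega\ne\delta'_\omega\}$, the differences on $T$ are independent uniform signs. The quantity $\Gamma_L$ is at most the variable $\Gamma$ of Lemma 1, and it is zero if $T$ is empty. It is also convex in $\boldsymbol\delta'$, because $(u,v)\mapsto u^2/v$ is convex. Jensen's inequality now gives
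$$\mathbb E\exp\big(\Gamma_L(\boldsymbol\delta,p\mathbf 1)/C\big)\le3e^{aL}.$$
Apply Markov's inequality and sum over $L$, noting that $3\sum_{L\ge1}e^{-aL}\le1$ because $a\ge2$. We may thus assume that
$$\Gamma_L(\boldsymbol\delta,p\mathbf 1)\le C(2aL+6B_a)\quad\text{for all }L\ge1. \tag{15}$$

Let $\Theta$ denote the left side of (13). If $a<1/p$, then (14) and $|Y_\omega|\le1$ give $\Theta\le Ca\log d$.

Suppose $a\ge1/p$, and put $F'=\max(F,a/p)$. Then $F'\le\min(a^2,an)$. Let $L$ be the least positive integer with $4^L\ge na/F'$, so that
$$L\le C\log(ena/F')\le C\log d.$$
Since $n/a\le4^L$, we have $B_a\le CaL$. By (14),
$$4^{-L}(|\Xi\cap R|+p|R|)\le C4^{-L}da\le CpF'.$$
Thus (15) yields $\Theta^2\le CaL(\Theta+pF')$, and so $\Theta\le C\sqrt{pF'aL}+CaL$. If $F'=F$, this gives (13). Otherwise $pF'=a$, and the bound is at most $Ca\log d$. ∎

### 3.3. From Rectangles to Incoherent Matrices

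*Proof of Theorem 3.* We work on the event of Lemma 2 and scale so that $w=1$. With the factors of Definition 2, let $\alpha_i$ and $\beta_j$ be the squared row norms of $\mathbf A$ and $\mathbf A'$. Each family sums to at most $1$. For integers $h\ge-1$, put
$$I_h=\{i:\alpha_i>2^{-h-1}\},\qquad J_h=\{j:\beta_j>2^{-h-1}\}.$$
The sets $I_{-1}$ and $J_{-1}$ are empty, and $X_{ij}=0$ whenever $\alpha_i\beta_j=0$. So the support of $\mathbf X$ is covered by the nonempty sets among
$$(I_h\setminus I_{h-1})\times J_h,\qquad I_{h-1}\times(J_h\setminus J_{h-1}),\qquad h\ge0.$$
These are finitely many disjoint rectangles.

On a rectangle $R$ of level $h$, the submatrix $\mathbf X_R$ satisfies $2^{h/2}\mathbf X_R\in\mathcal K_R$. For the first kind, this follows from $\mathbf X=\mathbf A\mathbf B^{\mathsf T}$ and $\alpha_i\le2^{-h}$. For the second kind, it follows from $\mathbf X=\mathbf B'\mathbf A'^{\mathsf T}$ and $\beta_j\le2^{-h}$.

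Let $w_R$ be $2^{-h}$ times the size of $R$, and let $F_R=\|\mathbf X_R\|_F^2\le nw_R$. The sum of $2^{-h}$ over the levels with $i\in I_h$ is at most $4\alpha_i$, and likewise for columns. Hence
$$\bar w:=\sum_Rw_R\le2\sum_h2^{-h}(|I_h|+|J_h|)\le16.$$
The function $\psi(u)=\sqrt{u\log(en/u)}$, with $\psi(0)=0$, is concave on $[0,n]$. By Lemma 2 and Jensen's inequality, the left side of (5) is at most
$$C\sqrt p\sum_Rw_R\,\psi(F_R/w_R)+C\bar w\log d\le C\sqrt{pF\bar w\log(en\bar w/F)}+C\bar w\log d.$$
Since $\bar w\le16$ and $F\le n$, this proves (5). ∎

*Proof of Theorem 1(a).* Put $u=\mu rn/m\ge1$. The hypothesis reads $d\ge d_0:=C_1u\log(eu)/\gamma^2$, where we are free to choose the constant $C_1$ large. By (3), we can take $w=uF/n$ in (5). The relative error in (1) is then at most
$$C\sqrt{\frac{u\log(eu)}d}+C\,\frac{u\log d}d.$$
Both terms decrease in $d$ for $d\ge e$. At $d=d_0$, the first equals $C\gamma/\sqrt{C_1}$, and the second is at most $C\gamma^2(\log C_1+2+2\log(1/\gamma))/C_1$. Their sum is at most $\gamma$ when $C_1$ is large. ∎

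### 3.4. Removing Incoherence

For the lower bound in (4), we shrink the heavy lines instead of deleting them. Shrinking increases neither the rank nor the observed norm.

**Lemma 3.** *Let $s$ be a positive integer with $\|\mathbf X\|_{(s)}>0$. There are diagonal matrices $\mathbf D,\mathbf D'$ with entries in $[0,1]$ such that $\mathbf Y=\mathbf D\mathbf X\mathbf D'$ satisfies*
$$\|\mathbf Y\|_F^2\ge\|\mathbf X\|_{(s)}^2+\tfrac s2\,\nu(\mathbf Y).$$

*Proof.* For $\theta>0$, minimize
$$\sum_{X_{ij}\ne0}z_{ij}\Big(\log\frac{z_{ij}}{X_{ij}^2}-1\Big)$$
over nonnegative arrays $z$ on the support of $\mathbf X$ whose line sums are at most $\theta$. The objective is continuous and strictly convex, and the feasible set is $\theta$ times a fixed polytope. So the minimizer is unique and continuous in $\theta$. Its entries are positive, because each summand has derivative $-\infty$ at zero.

Call a line *tight* if its sum equals $\theta$. The KKT conditions give $z_{ij}=X_{ij}^2e^{-x_i-x'_j}$, with multipliers $x_i,x'_j\ge0$ that vanish on lines that are not tight. Hence $\mathbf Y_\theta=(\operatorname{sign}(X_{ij})\sqrt{z_{ij}})$ has the form $\mathbf D\mathbf X\mathbf D'$, and it agrees with $\mathbf X$ off the tight lines.

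No line is tight for $\theta>\nu(\mathbf X)$. If at most $s$ lines are tight, then $m\theta\ge\|\mathbf Y_\theta\|_F^2\ge\|\mathbf X\|_{(s)}^2$, which is impossible for small $\theta$. By continuity, there is a largest value $\theta_*$ at which more than $s$ lines are tight.

Let $\theta$ decrease to $\theta_*$ along a sequence on which the tight set $S_0$ is constant. Then $|S_0|\le s$. In the limit, the lines of $S_0$ are still tight, and $\mathbf Y=\mathbf Y_{\theta_*}$ agrees with $\mathbf X$ off $S_0$. Enlarge $S_0$ to a set $S$ of exactly $s$ lines that are tight at $\theta_*$.

The entries of $\mathbf Y$ off $S$ have squared norm at least $\|\mathbf X\|_{(s)}^2$. The entries on $S$ have squared norm at least $s\theta_*/2$, since each entry lies on two lines. Finally, $\nu(\mathbf Y)=\theta_*$. ∎

*Proof of Theorem 2(a).* The function $u\log(ed/u)$ increases on $(0,1]$. Taking $u=pF/w$ shows that $pF\log(enw/F)\le\max(pF,w)\log(ed)$. Insert this in (5), use the second width bound in (3), and apply the arithmetic–geometric mean inequality. For every $\mathbf Y$ of rank at most $k$, we get
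$$\big|\|\mathcal P_\Xi\mathbf Y\|_F^2-p\|\mathbf Y\|_F^2\big|\le\gamma p\|\mathbf Y\|_F^2+\frac{Ck\log d}\gamma\,\nu(\mathbf Y)\le\gamma p\|\mathbf Y\|_F^2+\frac{ps}4\,\nu(\mathbf Y). \tag{16}$$

For the first inequality in (4), we may assume $\|\mathbf X\|_{(s)}>0$ and take $\mathbf Y$ from Lemma 3. Since $\gamma\le1/2$,
$$\|\mathcal P_\Xi\mathbf X\|_F^2\ge\|\mathcal P_\Xi\mathbf Y\|_F^2\ge(1-\gamma)p\Big(\|\mathbf X\|_{(s)}^2+\frac s2\nu(\mathbf Y)\Big)-\frac{ps}4\nu(\mathbf Y)\ge(1-\gamma)p\|\mathbf X\|_{(s)}^2.$$

For the second, set the currently heaviest line to zero, $s$ times in succession, and call the result $\mathbf Y$. Line norms never increase in this process, so $\|\mathbf Y\|_F^2+s\,\nu(\mathbf Y)\le\|\mathbf X\|_F^2$. By (16),
$$\|\mathcal P_\Xi\mathbf X\|_{(s)}^2\le\|\mathcal P_\Xi\mathbf Y\|_F^2\le(1+\gamma)p\|\mathbf X\|_F^2.\qquad∎$$

### 3.5. Consequences for RP

We recall what is needed about RP. The iterate $\mathbf X^t$ has rank at most $t\rho$ and residual $\mathbf G^t=\mathcal P_\Xi(\widehat{\mathbf X}-\mathbf X^t)+\mathbf N$. The search direction is the orthogonal sum $\mathbf H^t=\mathbf H_1^t+\mathbf H_2^t$. Here $\mathbf H_1^t$ is the projection of $\mathbf G^t$ onto the tangent space at $\mathbf X^t$, and $\mathbf H_2^t$ is a best rank-$\rho$ approximation of $\mathbf G^t-\mathbf H_1^t$. The line search, followed by descent on the manifold, ensures that
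$$f(\mathbf X^{t+1})\le f(\mathbf X^t)-\tfrac12\tau_{t+1}\|\mathbf H^t\|_F^2, \tag{17}$$
where $\tau_{t+1}$ is the accepted step size (Tan et al., 2014, condition (10)).

**Corollary 1.** *On the event of Theorem 2(a), the following hold for all $\widehat{\mathbf X}$, $\mathbf N$, $\rho$ and $t$, with $k=\widehat r+(t+1)\rho$.*

*(a) For $\gamma\in(0,1/2]$ and integers $s\ge Ck\log d/(\gamma p)$,*
$$\|\mathbf X^t-\widehat{\mathbf X}\|_{(s)}\le\frac{\|\mathbf G^t\|_F+\|\mathbf N\|_F}{\sqrt{(1-\gamma)p}}.$$

*(b) If $f(\mathbf X^t)\ge2\|\mathbf N\|_F^2$, then*
$$f(\mathbf X^{t+1})\le\Big(1-\frac{c\,\rho\,p\,\tau_{t+1}}{k\log d}\Big)f(\mathbf X^t).$$

*Proof.* Part (a) is (4) applied to $\mathbf E=\widehat{\mathbf X}-\mathbf X^t$.

For (b), write $\mathbf G=\mathbf G^t$ and $g=\|\mathbf G\|_F$. The hypothesis says that $\|\mathbf N\|_F\le g/2$. Hence $\langle\mathbf G,\mathcal P_\Xi\mathbf E\rangle\ge g^2/2$ and $\|\mathcal P_\Xi\mathbf E\|_F\le3g/2$.

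Apply (4) with $\gamma=1/2$ and an admissible $s$ with $k\le s\le Ck\log d/p$. Setting at most $s$ lines of $\mathbf E$ to zero gives a matrix $\mathbf E_0$ of rank at most $k$ with $\|\mathbf E_0\|_F\le Cg/\sqrt p$. The matrix $\mathcal P_\Xi(\mathbf E-\mathbf E_0)$ is supported on those lines, so it has rank at most $s$. Its norm is at most $3g/2$.

Let $g_j$ be the Euclidean norm of the $j$ largest singular values of $\mathbf G$. Then $g_j^2\le(j/\rho)g_\rho^2$ for $j\ge\rho$. Since $\mathbf G$ is supported on $\Xi$,
$$\frac{g^2}2\le\langle\mathbf G,\mathbf E_0\rangle+\langle\mathbf G,\mathcal P_\Xi(\mathbf E-\mathbf E_0)\rangle\le Cg\Big(\frac{g_k}{\sqrt p}+g_s\Big)\le Cg\,g_\rho\sqrt{\frac{k\log d}{\rho p}}.$$
Finally, $g_\rho\le\|\mathbf H_1^t\|_F+\|\mathbf H_2^t\|_F\le\sqrt2\|\mathbf H^t\|_F$, and (17) gives the claim. ∎

Part (a) says what the residual stopping rule of RP certifies, even when the final rank overshoots $\widehat r$. It does not identify the excluded lines.

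Part (b) should be compared with the factor $1-c\rho\zeta/\widehat r$ in Theorem 1 of Tan et al. (2014). There $\zeta$ is the smallest step size for the normalized operator, so it corresponds to $p\tau$. While the rank is $O(\widehat r)$, dropping all incoherence assumptions costs only a factor $\log d$. At larger ranks our bound is weaker, because $k$ replaces $\widehat r$. In particular, we do not claim a linear rate that is uniform in $t$.

## 4. Related Studies

For singular subspaces fixed before sampling, an isometry on the tangent space holds with $O(\mu rn\log n)$ entries (Candès & Recht, 2009). Recovery of a fixed incoherent matrix is now known at this rate for nuclear norm minimization (Yan et al., 2026), and within a further logarithm for Riemannian methods (Cai et al., 2026). These results are not uniform over matrices that depend on $\Xi$. Conversely, Theorem 1 does not by itself imply unique completion, since differences of incoherent matrices can be coherent.

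We know of three earlier routes to a uniform statement such as (1). We compare them for square matrices and fixed $\gamma$.

- The net argument of Meka et al. (2009) needs $np\gtrsim\mu^2r^2\log n$ under (2). The restricted strong convexity of Negahban & Wainwright (2012) gives a lower isometry at the same rate.
- The spectral gap of the sampling graph (Keshavan et al., 2010; Bhojanapalli & Jain, 2014) yields $np\gtrsim\mu^2r^2+\log n$.
- The optimistic rates of Srebro et al. (2010), applied to the max-norm as in Foygel & Srebro (2011), yield $np\gtrsim\mu^2r\operatorname{polylog}n$ under (2). Under standard incoherence alone, this route is again quadratic in $\mu r$.

Theorem 1 needs $np\gtrsim\mu r\log(e\mu r)$ under either notion of incoherence, and shows that this is necessary. Its failure probability is polynomially small, whereas that of Meka et al. is exponentially small.

Measuring the error off a few rows and columns is due to Kelner et al. (2023). They complete any fixed rank-$r$ matrix on 99% of its lines from $\widetilde O(n^{1+o(1)}r)$ entries, and they do so by a fast algorithm. Theorem 2 supplies no such algorithm. It is an isometry statement, simultaneous over all matrices, with the optimal trade-off between distortion and deleted lines. The qualitative question of which low-rank matrices can vanish on a random set is close to the minrank problem for random graphs (Golovnev et al., 2018; Alon et al., 2020).

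Several ingredients of our proofs are borrowed. Multiscale approximation for the RIP goes back to Bourgain (2014) and Haviv & Regev (2017). Burstein et al. (2026) charged all scales to one convex potential in their work on sampled Fourier matrices. Christiano (2014) used the strong concavity of the log-determinant in online learning. Srebro & Shraibman (2005) bounded the Rademacher complexity of the max-norm through Grothendieck's inequality. Audibert & Bousquet (2007) combined chaining with a change of measure, and Barak et al. (2011) used matrix scaling to prove rank bounds. To our knowledge, inequality (5), the reduction from width to rectangles, and the two sharp thresholds are new.

## 5. Extremal Examples

Both lower bounds come from block matrices whose columns are selected after $\Xi$ is seen.

### 5.1. Undersampled Blocks

**Lemma 4.** *Let $p\le1/2$ and $\gamma\in(0,1)$. Let $k,b,b'$ be positive integers with $kb\le m$ and $kb'\le n/2$. Put $q=\exp(-27-36\gamma^2pb)$, and suppose $qn\ge4b'$. With probability at least $1-ke^{-qn/16}$, there is a matrix $\mathbf X$ with*
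$$\|\mathcal P_\Xi\mathbf X\|_F^2<(1-\gamma)p\|\mathbf X\|_F^2$$
*that consists of $k$ all-ones $b\times b'$ blocks on disjoint rows and columns, and is zero elsewhere.*

*Proof.* Fix $k$ disjoint groups of $b$ rows. Call a column *light* for a group if fewer than $(1-\gamma)pb$ of its entries in that group are observed.

This has probability at least $q$. To see it, put $\epsilon=\max(2\gamma,\sqrt{3/(pb)})$, so that $e^{-9\epsilon^2pb}\ge q$. If $\epsilon\le1/2$, use (F3). Otherwise, the probability that no entry is observed is at least $e^{-2pb}\ge e^{-9\epsilon^2pb}$.

Treat the groups in order, and assign to each one $b'$ unused light columns. At least $n/2$ columns are unused at each step. Their lightness is independent of the earlier steps, which concern other rows. The expected number of light unused columns is at least $qn/2\ge2b'$. By (F3), a step fails with probability at most $e^{-qn/16}$. ∎

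### 5.2. Sharpness of the Two Thresholds

*Proof of Theorem 1(b).* Apply Lemma 4 with
$$k=r,\qquad b=\Big\lceil\frac{2m}{\mu r}\Big\rceil\le\frac{3m}{\mu r},\qquad b'=\Big\lceil\frac{2n}{\mu r}\Big\rceil\le\frac{3n}{\mu r}.$$
The blocks fit because $\mu\ge8$. For $c\le1/216$ we have $q\ge e^{-27}(\mu r)^{-1/2}$. So $qn\ge4b'$ once $\mu r$ is large, and $qn\ge e^{-27}\sqrt n$.

The resulting matrix is $\sqrt{bb'}\,\mathbf U_0\mathbf V_0^{\mathsf T}$, where the columns of $\mathbf U_0$ and $\mathbf V_0$ are normalized indicators of the blocks. Let $\mathbf O$ be the $r\times r$ orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/r}$ in modulus. Then $\mathbf U_0\mathbf O$ and $\mathbf V_0\mathbf O$ are singular vector matrices of the same matrix. Their entries are bounded by $\sqrt{2/(rb)}\le\sqrt{\mu/m}$ and $\sqrt{2/(rb')}\le\sqrt{\mu/n}$, so (2) holds.

The violation of (1) is strict, so it survives a small perturbation that makes the singular values distinct. The example therefore does not depend on the choice of an SVD. ∎

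*Proof of Theorem 2(b).* Apply Lemma 4 with $2\gamma$ in place of $\gamma$, and with
$$b=b'=\Big\lceil\frac{c_0\log d}{\gamma^2p}\Big\rceil,\qquad c_0=\frac1{1152}.$$
For large $d$ we have $b\le2c_0\log d/(\gamma^2p)$. Hence $kb\le m/2$ and $q\ge e^{-27}d^{-1/4}$. Also $b\le2c_0n\,d^{-1/2}\log d$, so $qn\ge4b$ for large $d$.

The lemma gives a matrix of rank $k$ with $\|\mathcal P_\Xi\mathbf X\|_F^2<(1-2\gamma)pkb^2$. Each of its lines has squared norm at most $b$. Thus, for $s\le\gamma kb$,
$$(1-\gamma)p\|\mathbf X\|_{(s)}^2\ge(1-\gamma)^2pkb^2>\|\mathcal P_\Xi\mathbf X\|_F^2.$$
Since $\gamma kb\ge c_0k\log d/(\gamma p)$, the proof is complete. ∎

## 6. Conclusion

The incoherent RIP behind Riemannian Pursuit needs $\Theta(\gamma^{-2}\mu rn\log(\mu r))$ random entries of a square matrix. Without incoherence, the same isometry survives up to $\Theta(k\log(np)/(\gamma p))$ lines at rank $k$. This is enough to interpret the stopping residual of RP and to bound its decrease in each iteration. In both results, block matrices fitted to the sampling pattern are the worst case up to constants. It remains open whether the rank $k$ in Corollary 1(b) can be replaced by $\widehat r$ along the actual trajectory of RP.
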